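# The Spectral Bias and Noise Geometry of Procrustes Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Procrustes analysis estimates a shape by aligning noisy observations with polar factors and averaging them. Kent and Mardia proved that it recovers planar shapes under isotropic noise. In dimension three and above, its consistency has been studied by simulation and small-noise expansion. We prove that it fails at every level of isotropic Gaussian noise, for every template with two distinct nonzero singular values. The result covers the partial Procrustes, full Procrustes, Ziezold and intrinsic means. The cause is spectral flattening: one population Procrustes step from the true template stretches each shorter principal axis by a strictly larger factor than each longer one. When reflections are allowed, we obtain a complete classification for the partial and Ziezold means, which are consistent exactly for templates with a flat spectrum. The proof rests on a dimension-free inequality for the matrix Fisher distribution and a correlation inequality for random singular frames.

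## 1 Introduction

A configuration of landmarks has principal axes and a length along each of them. Procrustes analysis [2, 3] tries to recover both from noisy copies in unknown orientations. Given a template $\nu$ and an observation $X$, it computes

$$\nu^\top X=U\Sigma V^\top$$

and aligns the observation as

$$X\longmapsto X\,(UV^\top)^\top ,$$

with one sign changed if reflections are forbidden. The aligned observations are averaged, and the average becomes the next template.

Lele [4] showed that this procedure misestimates size, and raised the question of whether it at least recovers *shape*. Kent and Mardia [5] answered yes for planar data with isotropic errors. Their argument uses complex coordinates and does not extend to three dimensions. We prove that the answer is no in every dimension $m\ge3$ and at every noise level.

The approach comes from an optimization paper. Beneventano, Abdelmoneum and Poggio [1] study the polar update of the Muon optimizer through its action on singular values. They decide whether the normalized spectrum flattens by a sign criterion built from the monotone sums

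$$S_a=\sum_{c\ne a}\frac1{s_a+s_c}.$$

A population Procrustes step is an averaged polar update, and the same sums appear as its response to noise. They push the spectrum toward equal singular values, while the signal pushes in the opposite direction. We show that the signal cancels at most $8/9$ of the noise term. For planar rotations neither term distinguishes the two axes, which is why the plane is exceptional.

**Contributions.**

- **One-step flattening.** A population step from the true template strictly favors its shorter axes, at every signal-to-noise ratio (Theorem 1).
- **Inconsistency in every dimension above two.** All four classical mean shapes miss every template with two distinct nonzero singular values (Theorem 2).
- **A classification with reflections.** The partial and Ziezold means are consistent if and only if the template spectrum is flat (Theorem 3).
- **The high-noise limit.** The spectrum of the mean shape tends to the flat spectrum, whatever the template (Corollary 1).

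> **Takeaway.** In three dimensions, aligning and averaging pulls a shape toward roundness even when the noise is perfectly isotropic. More samples do not remove the bias.

## 2 Related Work

**Consistency in the plane.** The Gaussian perturbation model is due to Goodall [3]. Following Lele's criticism [4], Kent and Mardia [5] proved planar shape consistency under isotropy and showed that it can fail without isotropy. Le [6] developed the planar theory further.

**Higher dimensions.** Huckemann [7] assessed the inconsistency of three-dimensional Procrustes means numerically, including a model for diffusion tensors. Miolane, Holmes and Pennec [8] expanded the bias of quotient-space means for small noise and related it to the curvature of the group orbit. Devilliers et al. [9] proved general inconsistency theorems for quotients by isometries. In our setting those concern size and shape together. They also apply in the plane, where shape alone is recovered, so they do not decide the present question.

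**Structure from noise.** Yin and Ling [10] study the average obtained by aligning pure noise to a template. They show that it retains the template's singular vectors, bound its singular values, and expand it around zero signal. Pure noise is the endpoint $r=0$ of Theorem 1.

**Polar maps and random frames.** The pairwise potential, the monotonicity of $S_a$ and the idea of a flattening criterion are taken from [1]. We do not rely on any theorem of that paper. The derivative of the polar map is classical [11]. Lemma 1 uses half-angle coordinates, which for $SO(3)$ give Prentice's correspondence between the matrix Fisher and Bingham laws [13]. Lemma 2 uses Bourgade and Yau's method of conditioning the Dyson eigenvector flow on the eigenvalue path [12].

**Summary of distinction.** The earlier results known to us are planar, numerical, asymptotic in the noise, or sensitive to size. Theorems 1–3 concern shape alone and hold for each fixed noise level. Appendix A compares the scopes.

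## 3 Setup

**The perturbation model.** After translation is removed, $k+1$ landmarks in $\mathbb R^m$ form a $k\times m$ matrix. We observe independent copies of

$$X=\mu+\tau Z,\qquad \tau>0,$$

where $Z$ has independent standard Gaussian entries. Each copy may be multiplied on the right by an unknown element of $G$, which is $SO(m)$ or $O(m)$. All norms and inner products are Frobenius unless marked otherwise. The *shape* of $\mu\neq0$ is the $G$-orbit of $\mu/\|\mu\|$. Put $n=\min(k,m)$. A matrix is *flat* if it has $n$ equal nonzero singular values.

**Mean shapes.** For $\|\nu\|=1$ let

$$h_\nu(X)=\max_{Q\in G}\langle\nu,XQ^\top\rangle\in[0,\|X\|],\qquad F(\nu)=\mathbb E\,\Phi\big(h_\nu(X),\|X\|\big).$$

A population mean shape is a maximizer of $F$ on the unit sphere. A sample mean shape maximizes the empirical version of $F$. The four classical choices of $\Phi$, with $\Phi_h=\partial\Phi/\partial h$, are as follows.

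| Mean | $\Phi(h,\rho)$ | $\Phi_h$ |
|---|---|---|
| Partial Procrustes (no rescaling of observations) | $h$ | $1$ |
| Ziezold | $h/\rho$ | $1/\rho$ |
| Full Procrustes | $h^2/\rho^2$ | $2h/\rho^2$ |
| Intrinsic | $-\arccos^2(h/\rho)$ | $2\arccos(h/\rho)/\sqrt{\rho^2-h^2}$ |

In each case $\rho\,\Phi_h\le\max(\rho,\pi)$, so the integrand is Lipschitz in $\nu$ with an integrable constant. By the uniform law of large numbers, sample means converge almost surely to the set of population means. The estimator is therefore consistent if the shape of $\mu$ is the unique maximizer of $F$. If that shape is not a maximizer, the sample means eventually stay a positive distance from it.

We treat two settings.

- **(R)** $G=SO(m)$ with $m\ge3$, and any of the four means.
- **(O)** $G=O(m)$ with $m\ge2$, and the partial or Ziezold mean.

**The Procrustes step.** Choose orthonormal bases in which $\nu$ has diagonal entries $d_1\ge\dots\ge d_p>0$ and is zero elsewhere. Subscripts on matrices denote rows, so

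$$h_\nu(X)=\max_{Q\in G}\sum_{i\le p}d_i\langle X_i,Q_i\rangle .$$

The first $p$ rows of the maximizer are almost surely unique. Call the resulting $p\times m$ matrix $\hat Q$, and define

$$y_i=\mathbb E\big[\Phi_h\,\langle X_i,\hat Q_i\rangle\big],\qquad 1\le i\le p. \tag{1}$$

When $p=m$ and $\mu$ is a multiple of $\nu$, coordinate sign changes show that the weighted average $\mathbb E[\Phi_hX\hat Q^\top]$ of the aligned observations is diagonal. One Procrustes step then replaces $d$ by $y$.

**The signed polar map.** Let $D=\operatorname{diag}(d)$, let $Y$ consist of the first $p$ rows of $X$, and write

$$A=DY=U\operatorname{diag}(s_1,\dots,s_p)V^\top,\qquad P(A)=UV^\top .$$

For $p<m$ this is the ordinary thin SVD, and we put $s_c=0$ for $p<c\le m$. For $p=m$ we require $\det(UV^\top)=1$ and $s_1\ge\dots\ge s_{m-1}\ge|s_m|$. Then $\hat Q=P(A)$, except when $G=O(m)$, $p=m$ and $s_m<0$.

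**The pairwise functional.** Following [1], let $R_{\rm pw}(d)=-\sum_{i\ne j}\log(d_i+d_j)$ and $S_a(s)=\sum_{c\le m,\,c\ne a}(s_a+s_c)^{-1}$. Subtraction gives

$$S_b-S_a=(s_a-s_b)\sum_{c\ne a,b}\frac1{(s_a+s_c)(s_b+s_c)}. \tag{2}$$

The sum is empty exactly when $m=2$.

**The matrix Fisher mean.** For $s\in\mathbb R^m$ let

$$\mathcal I(s)=\int_{SO(m)}e^{\sum_as_aQ_{aa}}\,dQ,\qquad f_a(s)=\partial_a\log\mathcal I(s).$$

The matrix Fisher law has density proportional to this integrand. By sign symmetry its mean is $\operatorname{diag}(f_1,\dots,f_m)$.

## 4 Theoretical Results

Theorem 1 describes the Procrustes step at the true template. Theorem 2 turns this description into inconsistency for rotations. Theorem 3 adds the converse when reflections are allowed.

### 4.1 Spectral Dynamics of the Procrustes Step

*[Settings (R) and (O). No restriction on the noise level.]*

**Theorem 1 (One-step flattening).** *Let $\mu=r\nu$ with $r\ge0$, and let $y$ be given by (1).*

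*(i) **First variation.** If the singular values of $\nu$ move on the unit sphere with velocity $\dot d$, while $\mu$ stays fixed, then $\dot F=\sum_iy_i\dot d_i$.*

*(ii) **Flattening.** If $d_i>d_j$, then*
$$\frac{y_i}{d_i}<\frac{y_j}{d_j}.$$
*If $d_i=d_j$, then $y_i=y_j$.*

*(iii) **No overshoot.** For the means other than the intrinsic mean, $y_1\ge\dots\ge y_p>0$. Consequently $(y_i^2/\|y\|^2)$ is majorized by $(d_i^2)$, and $R_{\rm pw}(y/\|y\|)<R_{\rm pw}(d)$ unless all $d_i$ are equal.*

The proof needs two inequalities.

**Lemma 1 (The noise term dominates).** *Suppose $s_1\ge\dots\ge s_{m-1}\ge|s_m|$. Let $a<b$, and assume $s_b+s_c>0$ for all $c\ne b$. Then $f_a\ge|f_b|$ and*

$$f_a(s)-f_b(s)\le\tfrac89\,\big(S_b(s)-S_a(s)\big).$$

**Lemma 2 (Averaging over frames preserves order).** *Let $x\in\mathbb R^p$ and $\lambda_1>\dots>\lambda_p$. Let $U\in O(p)$ have density proportional to $\exp(\sum_{i,a}x_i\lambda_aU_{ia}^2)$ with respect to Haar measure. For $g\in\mathbb R^p$ write $\Gamma^g=U\operatorname{diag}(g)U^\top$. If $g,g'$ are nonincreasing and $i\ne j$, then:*

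*(a) $\mathbb E[\Gamma^g_{ij}\Gamma^{g'}_{ij}]\ge0$.*

*(b) $\mathbb E[\Gamma^g_{ii}-\Gamma^g_{jj}]=K(x_i-x_j)$ for some $K\ge0$, with $K>0$ if $g$ is strictly decreasing.*

**Interpretation of part (ii).** For the partial mean in setting (R), the proof gives the exact formula

$$\frac{y_i}{d_i}=\tau^2\,\mathbb E\sum_{a\le p}U_{ia}^2\,\big[S_a(s)+\beta f_a(\beta s)\big],\qquad\beta=\frac r{\tau^2}. \tag{3}$$

The first term is the divergence of the polar map and favors small singular values. The second comes from the signal and favors large ones. Lemma 1 shows that the first term prevails for every $s$. Lemma 2 transfers that ordering from the random singular directions of $A$ to the fixed axes of the template.

*Proof sketch. Full proofs are in Appendices B.1–B.3.* Each weight $\Phi_h$ is a mixture of Gaussian factors in $\|X\|$. Gaussian integration by parts gives a version of (3) for each component. Given $s$, the frame $U$ has the law in Lemma 2, which yields (ii). Part (iii) follows by rotating two rows of $Y$ and using convexity together with Lemma 2(a). ∎

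### 4.2 Inconsistency at Every Noise Level

*[Setting (R): rotations only, all four means.]*

**Theorem 2 (Inconsistency).** *Let $m\ge3$, $\tau>0$ and $\mu\ne0$. Suppose that $\mu$ has two distinct nonzero singular values, or that $\operatorname{rank}\mu<\min(k,m-1)$. Then the shape of $\mu$ is not a local maximizer of $F$. In particular, the partial Procrustes, full Procrustes, Ziezold and intrinsic means are all inconsistent for that shape.*

*Proof sketch. Full proof in Appendix B.4.* Stationarity would require $y$ to be proportional to $d$, and Theorem 1(ii) excludes this. In the low-rank case, adding a new axis increases $F$ to first order. ∎

### 4.3 Classification with Reflections

*[Setting (O): reflections allowed, partial and Ziezold means.]*

**Theorem 3 (Exactly the flat templates are recovered).** *Let $m\ge2$, $\tau>0$ and $\mu\ne0$.*

*(i) The mean is consistent for the shape of $\mu$ if and only if $\mu$ is flat.*

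*(ii) If $\operatorname{rank}\mu=n$, the population mean shape is unique and shares the left singular vectors of $\mu$. Let $d_i$ and $d_i^*$ be the normalized singular values of $\mu$ and of the mean along these vectors. If $\mu$ is not flat, then for some $l<n$,*
$$\sum_{i\le l}(d_i^*)^2<\sum_{i\le l}d_i^2 .$$

*Proof sketch. Full proof in Appendix B.5.* Strict convexity in the signal confines the mean to the column space of $\mu$. There $F$ is strictly concave in $\nu\nu^\top$. Symmetry identifies the singular vectors, and Theorem 1 gives the direction of the bias. ∎

**Remark (Few landmarks).** If $k<m$, the two groups give the same function $h_\nu$. Theorem 3 then applies to rotations as well. For example, the only triangle shape in $\mathbb R^3$ recovered by these two means is the equilateral one.

### 4.4 Consequences and Interpretations

**Corollary 1 (High noise).** *In settings (R) and (O), fix $\mu$ and let $\tau\to\infty$. The singular values of every population mean shape converge to $(n^{-1/2},\dots,n^{-1/2})$.*

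*Proof.* First take $\mu=0$. Then $F$ depends only on the squared singular values $t_1,\dots,t_n$ of $\nu$, and Theorem 1 applies at every $\nu$. Move a nonconstant $t$ along the segment to $(1/n,\dots,1/n)$. At interior points the derivative of $F$ is $\frac12\sum_i(y_i/d_i)(1/n-t_i)$. This is positive by Theorem 1(ii) and Chebyshev's sum inequality. Hence the maximizers are exactly the flat matrices.

For general $\mu$, the maximizers are those of the model with template $\mu/\tau$ and unit noise. Its objective converges uniformly on the sphere to the objective for $\mu=0$. ∎

**Corollary 2 (Covariance matrices and diffusion tensors).** *Let $k=m\ge2$ and $\mu\neq0$. The Bures–Wasserstein barycenter of $(\mu+\tau Z)(\mu+\tau Z)^\top$, which is the Procrustes mean of [14], is proportional to $\mu\mu^\top$ if and only if $\mu\mu^\top$ is a multiple of the identity.*

*Proof.* The Bures–Wasserstein distance from $\nu\nu^\top$ to $XX^\top$ is $\min_{Q\in O(m)}\|\nu-XQ^\top\|$. After normalization, the factors of the barycenters are thus the partial Procrustes mean shapes. Appendix B.5 shows that the shape of $\mu$ is the unique maximizer if $\mu$ is flat, and is not a maximizer otherwise. ∎

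## 5 Discussion

**What the theorems prove.** Planar consistency does not extend to any higher dimension. For $k\ge2$ the failure occurs on an explicit dense set of templates, and no positive noise level avoids it. With reflections, Theorem 3 identifies all templates for which the partial and Ziezold means are consistent.

**What they do not claim.** The pairwise ordering in Theorem 1 concerns one step from the true template. For the direction of the bias of the mean itself, we prove only Theorem 3(ii) and Corollary 1.

**Limitations.** For rotations with $k\ge m$, Theorem 2 leaves out two spectra, proportional to $(1,\dots,1)$ and $(1,\dots,1,0)$. Corollary 1 shows that the second is not recovered at high noise. We do not otherwise decide these two cases. We also do not treat the full and intrinsic means with reflections.

**Open problems.** Does the population mean itself contract the ratio of every pair of unequal axes? Is a flat template the unique mean under rotations at every noise level? At what noise level does the mean of a planar square in $\mathbb R^3$ leave the plane?

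## References

1. P. Beneventano, M. Abdelmoneum, T. Poggio. The spectral dynamics and noise geometry of Muon. arXiv:2606.08388, 2026.
2. J. C. Gower. Generalized Procrustes analysis. *Psychometrika* 40, 1975.
3. C. Goodall. Procrustes methods in the statistical analysis of shape. *J. R. Stat. Soc. B* 53, 1991.
4. S. Lele. Euclidean distance matrix analysis (EDMA): estimation of mean form and mean form difference. *Math. Geol.* 25, 1993.
5. J. T. Kent, K. V. Mardia. Consistency of Procrustes estimators. *J. R. Stat. Soc. B* 59, 1997.
6. H. Le. On the consistency of Procrustean mean shapes. *Adv. Appl. Probab.* 30, 1998.
7. S. Huckemann. Inference on 3D Procrustes means: tree bole growth, rank-deficient diffusion tensors and perturbation models. *Scand. J. Stat.* 38, 2011.
8. N. Miolane, S. Holmes, X. Pennec. Template shape estimation: correcting an asymptotic bias. *SIAM J. Imaging Sci.* 10, 2017.
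9. L. Devilliers, S. Allassonnière, A. Trouvé, X. Pennec. Template estimation in computational anatomy: Fréchet means in top and quotient spaces are not consistent. *SIAM J. Imaging Sci.* 10, 2017.
10. J. Yin, S. Ling. Statistical analysis of the structure from noise phenomenon in generalized Procrustes problems. arXiv:2611.13546, 2026.
11. R. Mathias. Perturbation bounds for the polar decomposition. *SIAM J. Matrix Anal. Appl.* 14, 1993.
12. P. Bourgade, H.-T. Yau. The eigenvector moment flow and local quantum unique ergodicity. *Comm. Math. Phys.* 350, 2017.
13. M. J. Prentice. Orientation statistics without parametric assumptions. *J. R. Stat. Soc. B* 48, 1986.
14. I. L. Dryden, A. Koloydenko, D. Zhou. Non-Euclidean statistics for covariance matrices, with applications to diffusion tensor imaging. *Ann. Appl. Stat.* 3, 2009.

## A Scope Comparison with Earlier Work

| Work | Setting | Noise | Conclusion |
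|---|---|---|---|
| [5, 6] | Planar shape | Isotropic, any level | Consistency |
| [7] | Three-dimensional shape | Simulated levels | Numerical assessment of bias |
| [8] | Quotients by isometries | Small | Expansion of the bias |
| [9] | Quotients by isometries | Any level | Inconsistency with size included |
| [10] | Alignment to a fixed template | Zero or weak signal | Structure of the average |
| **This paper** | **Shape, every $m\ge3$** | **Isotropic Gaussian, any level** | **Flattening and inconsistency** |

## B Proofs of Main Results

Throughout, $e_{ij}$ denotes a matrix unit and $\Omega_{ij}=e_{ij}-e_{ji}$. If $M$ is symmetric, differentiating $e^{\theta\Omega_{ij}}Me^{-\theta\Omega_{ij}}$ at $\theta=0$ gives

$$\dot M_{ij}=M_{jj}-M_{ii},\qquad \dot M_{ii}=-\dot M_{jj}=2M_{ij}. \tag{4}$$

The other diagonal entries do not move.

### B.1 Proof of Lemma 1

Expectations in this subsection refer to the matrix Fisher law with parameter $s$.

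**Step 1: A rotation identity.** Let $C=(Q+Q^\top)/2$. Haar measure is invariant under conjugation. Differentiating $\int C_{ab}\,e^{\sum_cs_cC_{cc}}dQ$ under conjugation and using (4) gives

$$f_a-f_b=2(s_a-s_b)\,\mathbb E\,C_{ab}^2\ \ge0. \tag{5}$$

The function $\log\mathcal I$ is convex and invariant under the reflection $(s_a,s_b)\mapsto(-s_b,-s_a)$. Hence $(s_a+s_b)(f_a+f_b)\ge0$, and so $f_a\ge|f_b|$.

**Step 2: Half-angle coordinates.** Almost surely $-1$ is not an eigenvalue of $Q$. Using the principal square root, define the skew-symmetric matrix $L=\frac12(Q^{1/2}-Q^{-1/2})$. Then $C=I-2LL^\top$.

Let $\theta_j\in(0,\pi)$, $j\le\lfloor m/2\rfloor$, be the rotation angles of $Q$, and let $\epsilon=m\bmod2$. By Weyl's integration formula their Haar density is proportional to

$$\prod_{j<l}(\cos\theta_j-\cos\theta_l)^2\prod_j\sin^{2\epsilon}(\theta_j/2).$$

Under Lebesgue measure on skew-symmetric matrices, the moduli $\ell_j$ of the eigenvalue pairs have density proportional to $\prod_{j<l}(\ell_j^2-\ell_l^2)^2\prod_j\ell_j^{2\epsilon}$.

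Here $\ell_j=\sin(\theta_j/2)$, so $\cos\theta_j=1-2\ell_j^2$ and $d\theta_j=2(1-\ell_j^2)^{-1/2}d\ell_j$. Both measures are invariant under conjugation by $O(m)$, and $\prod_j(1-\ell_j^2)=\det(I+\mathrm iL)$. The matrix Fisher density of $L$ is therefore proportional to

$$\exp\Big(-2\sum_{c<e}(s_c+s_e)L_{ce}^2\Big)\det(I+\mathrm iL)^{-1/2}\,\mathbf 1\{I+\mathrm iL\succ0\}. \tag{6}$$

**Step 3: A scalar bound.** Suppose $z$ has density proportional to $e^{-z^2/2}(\zeta^2-z^2)^{-1/2}$ on $(-\zeta,\zeta)$. We claim that $\mathbb Ez^2\le4/3$.

Substitute $z=\zeta\sin(\phi/2)$ and $x=\zeta^2/4$. Then $\mathbb Ez^2=2\eta(x)$, where $\eta=x(1-\kappa)$ and $\kappa=I_1(x)/I_0(x)$ is a ratio of modified Bessel functions. The identity $\kappa'=1-\kappa/x-\kappa^2$ gives

$$\eta'=1-\eta(1+\kappa),\qquad\eta(0)=0 .$$

Suppose $\eta$ first reaches $2/3$ at $x$. There $\eta'\ge0$, so $\kappa\le1/2$ and $x=\eta/(1-\kappa)\le4/3$.

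Now $I_0=I_2+2I_1/x$, and comparison of power series gives $I_2\le xI_1/4$. Thus $\kappa\ge x/(2+x^2/4)\ge9x/22$. It follows that $\eta\le x-9x^2/22\le11/18<2/3$, a contradiction.

**Step 4: One row at a time.** Let $v=(L_{ac})_{c\ne a}$, and let $L'$ be $L$ with row and column $a$ removed. By the Schur complement formula,

$$\det(I+\mathrm iL)=\det(I+\mathrm iL')\,(1-v^\top Mv),\qquad M=\operatorname{Re}\,(I+\mathrm iL')^{-1}\succ0 .$$

Given $L'$, the support condition in (6) is $v^\top Mv<1$.

Put $z_c=2\sqrt{s_a+s_c}\,v_c$. The conditional density of $z$ is proportional to $e^{-|z|^2/2}(1-z^\top M'z)^{-1/2}$ on $\{z^\top M'z<1\}$, for some $M'\succ0$. In an eigenbasis of $M'$, the coordinates are uncorrelated by sign symmetry. Each coordinate, given the others, has the law in Step 3. Hence $\mathbb E[zz^\top\mid L']\preceq\frac43I$, that is,

$$\mathbb E[vv^\top\mid L']\preceq\operatorname{diag}\Big(\frac1{3(s_a+s_c)}\Big)_{c\ne a}. \tag{7}$$

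The same bound holds for row $b$.

**Step 5: Conclusion.** We have $C_{ab}=-2\sum_{c\ne a,b}L_{ac}L_{bc}$, and the entries $L_{bc}$ in this sum belong to $L'$. Apply (7) first to row $a$ and then to row $b$:

$$\mathbb E\,C_{ab}^2\le\frac43\sum_{c\ne a,b}\frac{\mathbb EL_{bc}^2}{s_a+s_c}\le\frac49\sum_{c\ne a,b}\frac1{(s_a+s_c)(s_b+s_c)} .$$

Together with (5) and (2), this proves the lemma. ∎

### B.2 Proof of Lemma 2

**Step 1: The eigenvector flow.** By continuity we may assume for (a) that the $x_i$ are distinct. Let $H_t=\operatorname{diag}(2x)+W_t$, where $W$ is a symmetric matrix Brownian motion with variance $t$ off the diagonal and $2t$ on it.

We use the following standard description [12, Section 2], with time rescaled. The eigenvalues $\lambda_1(t)>\dots>\lambda_p(t)$ never collide. Conditionally on their path, the eigenvectors $u_a$ can be realized as the solution of

$$du_a=\sum_{b\ne a}\frac{u_b\,dB_{ab}}{\lambda_a-\lambda_b}-\frac12\sum_{b\ne a}k_{ab}\,u_a\,dt,\qquad k_{ab}=(\lambda_a-\lambda_b)^{-2},$$

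where $B_{ab}=B_{ba}$, $a<b$, are independent standard Brownian motions.

The density of $H_1$ is proportional to $\exp(-\|H-H_0\|^2/4)$. Given $\lambda(1)=\lambda$, its eigenvector matrix therefore has the law in the lemma, up to column signs.

**Step 2: An order-preserving backward equation.** Fix the eigenvalue path on $[0,1]$. Solve

$$-\dot g_a(t)=\sum_{b\ne a}k_{ab}(t)\big(g_b(t)-g_a(t)\big),\qquad g(1)=g .$$

The gaps $\delta_l=g_l-g_{l+1}$ satisfy a linear system. For $e\neq l$, the coefficient of $\delta_e$ in $-\dot\delta_l$ is

$$\sum_{b\le e}(k_{lb}-k_{l+1,b})\quad\text{if }e<l,\qquad\qquad\sum_{b>e}(k_{l+1,b}-k_{lb})\quad\text{if }e>l .$$

Both are nonnegative, since $k_{ab}$ decreases with the distance between the eigenvalues. A linear system with nonnegative off-diagonal coefficients preserves the nonnegative orthant. Hence $g_1(t)\ge\dots\ge g_p(t)$ for all $t\in[0,1]$. Define $g'(t)$ in the same way.

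**Step 3: Proof of (a).** Put $\Gamma_t=\sum_ag_a(t)u_au_a^\top$. By Itô's formula, the drift of $u_au_a^\top$ is $\sum_{b\neq a}k_{ab}(u_bu_b^\top-u_au_a^\top)$. The backward equation cancels this drift, leaving

$$d\Gamma_t=\sum_{a<b}\frac{g_a-g_b}{\lambda_a-\lambda_b}\,(u_au_b^\top+u_bu_a^\top)\,dB_{ab}.$$

The matrix $\Gamma_0$ is diagonal. The Itô isometry therefore gives, conditionally on the path,

$$\mathbb E[\Gamma^g_{ij}\Gamma^{g'}_{ij}]=\mathbb E\int_0^1\sum_{a<b}k_{ab}\,(g_a-g_b)(g'_a-g'_b)\,(u_au_b^\top+u_bu_a^\top)_{ij}^2\,dt\ \ge0 .$$

Averaging over paths with a given endpoint proves (a) for almost every $\lambda$. Continuity extends it to every $\lambda$.

**Step 4: Proof of (b).** The exponent in the density is $\sum_lx_l\Gamma^\lambda_{ll}$. Invariance of Haar measure under $U\mapsto e^{\theta\Omega_{ij}}U$, together with (4), gives

$$\mathbb E[\Gamma^g_{ii}-\Gamma^g_{jj}]=2(x_i-x_j)\,\mathbb E[\Gamma^g_{ij}\Gamma^\lambda_{ij}].$$

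The last expectation is nonnegative by (a). If $g$ is strictly decreasing, then $g-\varepsilon\lambda$ is nonincreasing for some $\varepsilon>0$. By (a) the expectation is then at least $\varepsilon\,\mathbb E(\Gamma^\lambda_{ij})^2>0$. ∎

### B.3 Proof of Theorem 1

**Part (i).** The function $h_\nu(X)$ is convex in $A$, with gradient $\hat Q$ almost everywhere. Thus $\partial h_\nu/\partial d_i=\langle X_i,\hat Q_i\rangle$ almost surely. The Lipschitz bound in Section 3 permits differentiation under the expectation.

**Part (ii).**

*Step 1: Reduction to Gaussian weights.* For each of the four means,

$$\Phi_h(h,\rho)=\int e^{-u\rho^2}\omega_u(h)\,\varpi(du)$$

for a positive measure $\varpi$ on $[0,\infty)$:

- Partial: $\omega_u=1$ and $\varpi=\delta_0$.
- Ziezold: $\omega_u=1$ and $\varpi(du)=(\pi u)^{-1/2}du$.
- Full: $\omega_u=2h$ and $\varpi(du)=du$.
- Intrinsic: $\omega_u=2\int_0^\infty e^{-u(z^2+2hz)}dz$ and $\varpi(du)=du$.

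The last case follows from $\Phi_h=2\int_0^\infty(\rho^2+2hz+z^2)^{-1}dz$. Each $\omega_u$ is positive for $h>0$ and has a bounded derivative on $[0,\infty)$. Fubini's theorem applies because $\mathbb E[\Phi_h\|X\|]<\infty$.

Fix $u$, write $\omega=\omega_u$, and put

$$\alpha=\tau^{-2}+2u,\qquad\beta=r/\tau^2,\qquad b_i=\alpha/d_i^2 .$$

Integrate out the last $k-p$ rows of $X$. The density of $A$, weighted by $e^{-u\|X\|^2}$, is then proportional to $\exp(\beta\sum_iA_{ii}-\frac12\sum_ib_i|A_i|^2)$.

Both $h$ and $\langle X_i,\hat Q_i\rangle=(A\hat Q^\top)_{ii}/d_i$ are invariant under $A\mapsto AQ$ for $Q\in SO(m)$. Averaging over $Q$ replaces the density by

$$\varrho(A)=\mathcal I(\beta s)\exp\Big(-\tfrac12\sum_ib_i|A_i|^2\Big).$$

Consequently $y_i/d_i$ is a mixture, with positive weights independent of $i$, of the numbers

$$c_i=b_i\int\omega(h)\,(A\hat Q^\top)_{ii}\,\varrho(A)\,dA .$$

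It suffices to order the $c_i$. In Steps 2–4 we assume $G=SO(m)$ or $p<m$, so that $\hat Q=P$.

*Step 2: Divergence of the polar map.* The map $P$ is smooth outside $\{s_p=0\}$ when $p<m$, and outside $\{s_{m-1}+s_m=0\}$ when $p=m$. Complete $V$ to an orthogonal matrix $\bar V$ with columns $v_c$. For a direction $E$, put $\tilde E=U^\top E\bar V$ and pad it with zero rows. Differentiating $PP^\top=I$ and $A=(AP^\top)P$, with $AP^\top$ symmetric, gives the classical formula

$$\big(U^\top P'(A)[E]\,\bar V\big)_{ac}=\frac{\tilde E_{ac}-\tilde E_{ca}}{s_a+s_c}\qquad(c\ne a),$$

with zero diagonal entries. Taking $E=e_iv_c^\top$ and summing $\langle E,P'(A)[E]\rangle$ over $c$ yields

$$\sum_l\frac{\partial P_{il}}{\partial A_{il}}=\sum_{a\le p}U_{ia}^2\,S_a(s). \tag{8}$$

*Step 3: Integration by parts.* The singular set in Step 2 is semialgebraic of codimension at least two. Indeed, it consists of rank-deficient rectangular matrices in the first case, and of matrices with a repeated singular value in the second. Almost every line parallel to a coordinate axis therefore avoids it.

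Along such a line in the direction $e_{il}$, the function $P_{il}=\partial h/\partial A_{il}$ is smooth, bounded and nondecreasing. We may thus integrate by parts on each line, and use Tonelli's theorem for the nonnegative derivative term.

We have $\nabla h=P$, $|P_i|^2=1$, and $\nabla_A\log\mathcal I(\beta s)=\beta\bar Q$, where $\bar Q=U\operatorname{diag}(f_a(\beta s))_{a\le p}V^\top$. With (8), this gives

$$c_i=\int\omega(h)\sum_{a\le p}U_{ia}^2\,\gamma_a(s)\,\varrho\,dA+\int\omega'(h)\,\varrho\,dA,\qquad\gamma_a=S_a(s)+\beta f_a(\beta s). \tag{9}$$

The last integral does not depend on $i$. For the partial mean, (9) is (3).

*Step 4: The sign.* For $\beta>0$ we have $\beta S_a(\beta s)=S_a(s)$. Lemma 1 therefore gives

$$\gamma_b-\gamma_a\ge\tfrac19(S_b-S_a)\qquad(a<b\le p),$$

and this is also true for $\beta=0$. When $m\ge3$, identity (2) shows that $\gamma$ is strictly increasing for almost every $A$.

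Lebesgue measure and $s$ are invariant under left multiplication by $SO(p)$. Given $s$, the frame $U$ thus has, up to column signs, the law of Lemma 2 with $x_i=-b_i/2$ and $\lambda_a=s_a^2$. Also $h$ is a function of $s$. If $d_i>d_j$, then $x_i>x_j$, and Lemma 2(b) with $g=-\gamma$ gives $c_i<c_j$. If $d_i=d_j$, it gives $c_i=c_j$.

*Step 5: Reflections.* Now let $G=O(m)$ and $p=m$. In setting (O) we have $\omega=1$. With $s_m^-=\max(-s_m,0)$,

$$(A\hat Q^\top)_{ii}=(AP^\top)_{ii}+2s_m^-\,U_{im}^2 .$$

Steps 2–4 show that the contribution of the first term is weakly ordered in the required direction, including when $m=2$. The second term contributes $2b_iJ_i$, where $J_i=\int s_m^-U_{im}^2\,\varrho\,dA>0$.

If $d_i>d_j$, then $b_i<b_j$, and Lemma 2(b) with $g=(0,\dots,0,-1)$ gives $J_i\le J_j$. Hence $c_i<c_j$. Equal $d_i$ and $d_j$ again give equality.

**Part (iii).** Here $\omega$ is nonnegative and nondecreasing, so $\psi(A)=\int_0^{h(A)}\omega$ is convex. It is invariant under left multiplication by $SO(p)$. Fix $d_i>d_j$. By Step 1 of part (ii), it suffices to prove $N_i\ge N_j$, where

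$$N_i=\int\langle\nabla\psi(DY),e_{ii}Y\rangle\,\varrho(DY)\,dY .$$

First replace $\psi$ by its convolution with a radial mollifier, which preserves convexity and invariance. Let $\Omega=\Omega_{ij}$ and $E=e_{ij}+e_{ji}$. Then

$$D\Omega=\Omega D+(d_i-d_j)E,\qquad E\Omega-\Omega E=-2(e_{ii}-e_{jj}),\qquad\nabla^2\psi(A)[\Omega A]=\Omega\nabla\psi(A).$$

Along $Y\mapsto e^{\theta\Omega}Y$, the function $\langle\nabla\psi(DY),EY\rangle$ therefore has derivative

$$-2\langle\nabla\psi,(e_{ii}-e_{jj})Y\rangle+(d_i-d_j)\nabla^2\psi[EY,EY].$$

The derivative of $\log\varrho(DY)$ is $\beta(d_i-d_j)\langle\bar Q,EY\rangle$, since its Gaussian part $-\alpha\|Y\|^2/2$ is unchanged.

The rotation preserves Lebesgue measure and the Hessian term is nonnegative. Hence

$$2(N_i-N_j)\ge\beta(d_i-d_j)\int\langle\nabla\psi,EY\rangle\,\langle\bar Q,EY\rangle\,\varrho\,dY .$$

Remove the mollifier by dominated convergence. The product of the two inner products becomes

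$$\omega(h)\,(d_i^{-1}+d_j^{-1})^2\,(A\hat Q^\top)_{ij}\,(A\bar Q^\top)_{ij}.$$

Both matrices are diagonal in the frame $U$. The eigenvalues of $A\hat Q^\top$ are $s_a$ or $|s_a|$, according to the group, and are nonincreasing. Those of $A\bar Q^\top$ are $s_af_a(\beta s)$. They are nonincreasing because $s_a\ge|s_b|$ and $f_a\ge|f_b|$ for $a<b$. Lemma 2(a), applied given $s$, shows that the integral is nonnegative. Thus $y_i\ge y_j$.

Since $\sum_id_iy_i=\mathbb E[h\Phi_h]>0$, we have $y_1>0$. Part (ii) then gives $y_i>0$ for all $i$.

The numbers $y_i^2/\|y\|^2-d_i^2$ sum to zero. By (ii) they change sign at most once, from negative to positive, which proves the majorization. Finally, $R_{\rm pw}$ is symmetric and strictly convex as a function of the squared singular values. It therefore decreases strictly unless the two normalized spectra coincide, and by (ii) this happens only when all $d_i$ are equal. ∎

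### B.4 Proof of Theorem 2

Take $\nu=\mu/\|\mu\|$. Suppose first that $d_i>d_j>0$. The velocity with $\dot d_i=-1/d_i$, $\dot d_j=1/d_j$ and all other entries zero is tangent to the sphere. Theorem 1 gives

$$\dot F=\frac{y_j}{d_j}-\frac{y_i}{d_i}>0 .$$

Now suppose $p<\min(k,m-1)$, and set $\nu_\varepsilon=\sqrt{1-\varepsilon^2}\,\nu+\varepsilon e_{p+1,p+1}$. Project $X_{p+1}$ onto the orthogonal complement of the rows of $\hat Q$. The length $\xi$ of this projection is almost surely positive.

Extend $\hat Q$ by taking the normalized projection as row $p+1$. At least one further row remains, so the extension can be completed in $SO(m)$. Therefore

$$h_{\nu_\varepsilon}(X)\ge\sqrt{1-\varepsilon^2}\,h_\nu(X)+\varepsilon\xi .$$

Monotonicity of $\Phi$ in $h$ and dominated convergence give

$$\liminf_{\varepsilon\downarrow0}\frac{F(\nu_\varepsilon)-F(\nu)}\varepsilon\ge\mathbb E[\Phi_h\,\xi]>0 .$$

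In both cases $\nu$ is not a local maximizer. ∎

### B.5 Proof of Theorem 3

**Step 1: Templates that are not flat.** Both arguments of Appendix B.4 apply in setting (O). The second now needs only $p<n$, since there is no determinant to adjust. Thus a template that is not flat is not a maximizer of $F$. For the remaining claims assume $\operatorname{rank}\mu=n$, and use coordinates in which $\mu$ is diagonal.

**Step 2: The column space.** We show that every maximizer has its columns in the column space of $\mu$. This is automatic if $k\le m$.

Otherwise write $\mu=U_0M_0$, with $U_0^\top U_0=I_m$ and $M_0$ invertible. By the mixture representation in Appendix B.3 and completion of the square, $F(\nu)$ is a positive mixture of the functions $\mathbb E\|\nu^\top(\theta\mu+\tau'Z)\|_*$ with $\theta,\tau'>0$. Here $\|\cdot\|_*$ is the nuclear norm.

Let $\nu=U_1D_1V_1^\top$ be a thin SVD, and put $C=U_1^\top U_0$, which has operator norm at most one. Each component of the mixture equals

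$$\mathbb E\,\|D_1(\theta CM_0+\tau'Z')\|_* ,$$

with $Z'$ standard Gaussian. As a function of $C$ this is convex and real-analytic, and it tends to infinity in both directions along every line. It is therefore strictly convex.

The mixture is maximized over contractions only at extreme points, which are the matrices with $CC^\top=I$. Every such $C$ is attained by taking $U_1=U_0C^\top$. A maximizer of $F$ must hence satisfy $CC^\top=I$, which is the claim.

**Step 3: Uniqueness and singular vectors.** A shape with columns in this space is determined by the top $n\times n$ block $\Sigma$ of $\nu\nu^\top$. This block ranges over all positive semidefinite matrices of trace one. With $Y$ the first $n$ rows of $X$,

$$h_\nu(X)=\operatorname{tr}\,(Y^\top\Sigma Y)^{1/2}.$$

The trace of the square root is strictly concave, and $Y$ has full row rank almost surely. So $F$ is strictly concave in $\Sigma$ and has a unique maximizer $\Sigma^*$.

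Let $O\in O(n)$ commute with $D$. Left multiplication of the first $n$ rows of $\mu$ by $O$ equals a right multiplication by an element of $O(m)$. Isotropy of the noise gives $F(O\Sigma O^\top)=F(\Sigma)$, and so $\Sigma^*$ commutes with $O$.

Diagonal sign matrices show that $\Sigma^*$ is diagonal. If $\mu$ is flat, every $O\in O(n)$ is allowed, so $\Sigma^*=I/n$. The shape of $\mu$ is then the unique maximizer, which completes (i).

**Step 4: Direction of the bias.** Suppose $\mu$ is not flat. Then $\Sigma^*\ne D^2$ by Step 1. Concavity, Theorem 1(i) and summation by parts give

$$0<F(\Sigma^*)-F(D^2)\le\sum_i\frac{y_i}{2d_i}\big((d_i^*)^2-d_i^2\big)=\frac12\sum_{l<n}\Big(\frac{y_{l+1}}{d_{l+1}}-\frac{y_l}{d_l}\Big)\sum_{i\le l}\big(d_i^2-(d_i^*)^2\big).$$

The coefficients on the right are nonnegative by Theorem 1(ii). At least one of the inner sums is therefore positive, which proves (ii). ∎
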